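\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposit}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{fait}{Claim}
\newtheorem*{main}{Theorem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\dF}{d_{\rm F}}
\newcommand{\dP}{d_{\rm P}}
\newcommand{\dS}{d_{\rm S}}

\title{Completing Error-Detecting Bifix Codes:\\ Undecidability for the Factor Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
N\'eraud proved that a regular code whose words are at factor distance greater than $k$ lies in a regular complete code with the same property. Zhang and Shen proved that a regular bifix code lies in a regular complete bifix code. We show that these two theorems cannot be merged. For every fixed $k\ge 2$ and every fixed alphabet with at least three letters, it is undecidable whether a regular bifix code with factor distance greater than $k$ lies in a regular complete bifix code with factor distance greater than $k$. When it does, the size of the smallest such completion has no computable bound. In contrast, such a completion exists for every finite code of this kind, and for every regular one if the factor metric is replaced by the prefix or the suffix metric.
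\end{abstract}

\section{Introduction}

A variable-length code $X$ over a finite alphabet $A$ is \emph{complete} if every word is a factor of some message in $X^*$. Ehrenfeucht and Rozenberg \cite{ER} showed that every regular code lies in a regular complete one. Since then, much work has asked which properties of $X$ such an embedding can preserve. We are concerned with two of them.

\smallskip
-- The first is \emph{error detection}. The \emph{factor metric} is $\dF(w,w')=|w|+|w'|-2|f|$, where $f$ is a longest common factor of $w$ and $w'$. It counts the letters that must be erased or added at the two ends of $w$ to obtain $w'$. Let ${\cal F}_k$ be the relation $\dF(w,w')\le k$. We say that $X$ is \emph{$k$-independent} if ${\cal F}_k$ relates no two distinct words of $X$. This is the error detection condition (c1) of N\'eraud \cite{N23}, and for $k=2$ it means that $X$ corrects one error. In \cite[Sect.~5]{N23} it is proved that every regular $k$-independent code lies in a regular complete $k$-independent code. The same paper treats the prefix and suffix metrics, and decides the error detection and maximality conditions for all three.

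\smallskip
-- The second is \emph{instantaneous decoding in both directions}. A code is \emph{bifix} if none of its words is a proper prefix or a proper suffix of another. Perrin \cite{P84} embedded every finite bifix code into a regular complete bifix code, and Zhang and Shen \cite{ZS} extended this to all regular bifix codes.

\smallskip
The formula of \cite{N23} adds a set of the form $z(Uz)^*$, so it does not preserve the bifix property. The constructions of \cite{P84,ZS} take no account of distances. We ask whether both properties can be kept. Recall that a set is \emph{thin} if some word is a factor of none of its elements, and that regular codes are thin. A \emph{$k$-completion} of $X$ is a thin, complete, $k$-independent bifix code containing $X$. Our results are the following.

\begin{main}
Let $A$ be a finite alphabet with $|A|\ge 2$, and let $k\ge 2$.

{\rm (i)} Every finite $k$-independent bifix code has a regular $k$-completion, but some regular $k$-independent bifix code has no $k$-completion.

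{\rm (ii)} If $|A|\ge 3$, it is undecidable whether a given regular $k$-independent bifix code has a regular $k$-completion. It is also undecidable whether it has any $k$-completion. Among the codes that have a regular $k$-completion, the least size of an automaton for one admits no computable bound.

{\rm (iii)} For the prefix metric, and for the suffix metric, every regular bifix code with minimum distance greater than $k$ lies in a regular complete bifix code with minimum distance greater than $k$.
\end{main}

Every bifix code is $1$-independent, so for $k=1$ a regular completion always exists by \cite{ZS}. Thus, over three or more letters, undecidability begins exactly at the correction of one error. It needs both an infinite code and errors at both ends of the codewords.

Combinations of code properties have been studied before. Kari, Konstantinidis and Kopecki \cite{KKK} consider their maximality. Konstantinidis and Mastnak \cite{KM} embed a language into one that is maximal for any combination of properties given by input-decreasing transducers. Their iteration need not stop after finitely many steps, and its limit is maximal within the family, which is a different requirement from completeness. We know of no earlier result on bifix completions under a factor distance constraint.

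\medskip\noindent The proof rests on the following ideas.

\smallskip
-- The positive part of (i) is proved under a weaker hypothesis: the \emph{indicator} of the code must be bounded on the code itself. We reduce this to the existence of one complete $k$-independent bifix code over an arbitrary alphabet. We then build such a code from markers, in the manner of Krieger \cite{Kr}, and from a checksum.

-- For (ii), a codeword $c^ifc^{k-i}$ excludes the word $f$ from every completion. Exclusions turn completeness into implications between codewords, and these simulate a machine. Every letter must have a power in a $k$-completion, and this forces the machine to use bounded space. The simulation may lose letters. We cope with this by restarting the machine on ever longer tapes, as Mayr \cite{M03} does for lossy counter machines. The positive result is used twice, to show that a bounded computation does yield a completion.

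-- For (iii), we compose the completion of Zhang and Shen with a group code.

\medskip
Section~\ref{prelim} contains the preliminaries. Section~\ref{prefix} deals with the prefix and suffix metrics. Section~\ref{positive} proves the embedding theorem for the factor metric, and Section~\ref{undec} the undecidability. Section~\ref{concl} lists some open questions.

\section{Preliminaries}\label{prelim}

\subsection{Words and metrics}

Positions in a word are numbered from $0$. We write $w_t$ for the letter at position $t$, and $w[s,e)$ for $w_s\cdots w_{e-1}$. An \emph{occurrence} of a set $K$ in $w$ is an interval $[s,e)$ with $w[s,e)\in K$, and $|w|_K$ is the number of these occurrences. Two words are \emph{prefix-comparable} if one is a prefix of the other.

The metrics $\dP$ and $\dS$ are defined like $\dF$, with a longest common prefix and a longest common suffix respectively. Both are at least $\dF$. We have $\dF(w,w')\le k$ if and only if there are factorizations
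\begin{equation}\label{close}
w=ufv,\qquad w'=u'fv',\qquad |uvu'v'|\le k .
\end{equation}
We use the theorem of Fine and Wilf \cite{Lo}: a word of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$.

Regular sets are given by finite automata. The sets that we construct from regular data are defined by monadic second-order formulas on positions. They are therefore effectively regular \cite{Bu}, and we do not repeat this each time.

\subsection{Bifix codes and their indicator}

The \emph{indicator} of a bifix code $K\subseteq A^+$ is the function
\[
L_K(w)=|w|+1-|w|_K .
\]
It counts the suffixes of $w$ that have no prefix in $K$, and also the prefixes of $w$ that have no suffix in $K$. Adding a letter at either end of $w$ increases $L_K$ by $0$ or $1$. Hence $L_K$ is nondecreasing for the factor order, and
\begin{equation}\label{lip}
|L_K(w)-L_K(w')|\le \dF(w,w').
\end{equation}

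\begin{theorem}[{\cite[Theorems 2.5.16 and 6.3.1]{BPR}}]\label{classic}
A bifix code $Z$ is thin and complete if and only if $L_Z$ is bounded on $A^*$.
\end{theorem}

The maximum of $L_Z$ is then called the \emph{degree} of $Z$.

\begin{fait}\label{powers}
Let $Z$ be a thin complete bifix code of degree $\delta$, and let $y\in A^+$. Then $y^\delta$ has a prefix in $Z$ and a suffix in $Z$. In particular, each letter $a$ has a unique power $a^p$ in $Z$, and $p\le\delta$.
\end{fait}
\begin{proof}
If $y^\delta$ had no prefix in $Z$, neither would its $\delta+1$ suffixes $\varepsilon,y,\dots,y^\delta$. This gives $L_Z(y^\delta)>\delta$. The other side is symmetric.
\end{proof}

\subsection{Separating close words by a finite monoid}

\begin{lem}\label{separate}
For every $k\ge1$ there is a morphism $h$ from $A^*$ to a finite monoid such that $h(x)=h(x')$ and $\dF(x,x')\le k$ imply $x=x'$.
\end{lem}
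\begin{proof}
For $p\in[1,k]$, the \emph{$p$-break} of $x$ is the least $t\ge k$ with $t+p<|x|$ and $x_t\ne x_{t+p}$, if there is one. Classify the words $x$ by the following data:

-- the prefix and the suffix of length $\min(|x|,2k)$;

-- the residue of $|x|$ modulo $k+1$;

-- for each $p$, the existence of the $p$-break and its residue modulo $k+1$.

\noindent There are finitely many classes and they are regular. Let $h$ recognize all of them.

Suppose that $x=ufv$ and $x'=u'fv'$ are distinct words of one class, with $|uvu'v'|\le k$. They have the same length $n$. Let $t$ be the first position where they differ, so that $2k\le t<n-2k$. We may assume $p=|u|-|u'|\ge0$. Then $x'_j=x_{j+p}$ for $k\le j\le t$, and so $p>0$.

For $k\le j<t$ we have $x_j=x'_j=x_{j+p}$, whereas $x_t\ne x'_t=x_{t+p}$. So the $p$-break of $x$ is $t$. For $k\le j<t-p$ we have $x'_j=x_{j+p}=x'_{j+p}$, whereas $x'_{t-p}=x_t\ne x'_t$. So the $p$-break of $x'$ is $t-p$. This is a contradiction.
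\end{proof}

\section{Bifix completions and the prefix metric}\label{prefix}

\begin{example}
The complete bifix code $ab^*a\cup ba^*b$ over $\{a,b\}$, considered in \cite[Sect.~3]{N23}, has prefix distance $3$. It is not $2$-independent, since $\dF(aba,bab)=2$.
\end{example}

We need a theorem of M.~Hall \cite{H49}. If $G$ is a finitely generated subgroup of a free group and $W$ is a finite set disjoint from $G$, then some subgroup of finite index contains $G$ and is disjoint from $W$.

\begin{proposit}\label{prefix-thm}
Let $k\ge1$. Every regular bifix code $X$ with prefix distance greater than $k$ lies in a regular complete bifix code with prefix distance greater than $k$. The same holds for the suffix metric.
\end{proposit}
\begin{proof}
By \cite{ZS}, $X$ lies in a regular complete bifix code $Y$. Give $y\in Y$ the color $\kappa(y)$ consisting of $h(y)$ and of the truth value of $y\in X$, with $h$ as in Lemma~\ref{separate}. Extend $\kappa$ to a morphism from $Y^*$ to the free group on the colors. Let $G$ be the subgroup generated by $\kappa(X)$. Choose a subgroup $G'\supseteq G$ of finite index whose elements of length at most $k$ all lie in $G$.

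Let $Z$ consist of the products $y_1\cdots y_n$ of $n\ge1$ words of $Y$ whose image is in $G'$, and for which no $y_1\cdots y_j$ with $1\le j<n$ has its image in $G'$. Then no proper nonempty final subproduct has its image in $G'$ either. Since $Y$ is bifix, $Z$ is a regular bifix code, and it contains $X$. Every word of $Y^*$ has a positive power in $Z^*$, so $Z$ is complete.

Suppose that $z,z'\in Z$ are distinct and $\dP(z,z')\le k$. Write $z=wy_1\cdots y_m$ and $z'=wy'_1\cdots y'_{m'}$ over $Y$, with $w\in Y^*$, $m,m'\ge1$ and $y_1\ne y'_1$. As $y_1$ and $y'_1$ are not prefix-comparable, we get $\dP(y_1,y'_1)\le k$ and $m+m'\le k$. By Lemma~\ref{separate}, $\kappa(y_1)\ne\kappa(y'_1)$. Hence
\[
\kappa(z)^{-1}\kappa(z')=\kappa(y_m)^{-1}\cdots\kappa(y_1)^{-1}\kappa(y'_1)\cdots\kappa(y'_{m'})
\]
is a reduced word of length at most $k$ in $G'$. It therefore lies in $G$, so all its colors belong to $\kappa(X)$. This gives $y_1,y'_1\in X$, contrary to the hypothesis on $X$. The suffix metric is handled by reversal.
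\end{proof}

\section{Bifix completions and the factor metric}\label{positive}

For the factor metric, the analogue of Proposition~\ref{prefix-thm} is false.

\begin{example}\label{counter}
Let $k\ge2$ and $X=b(a^{k-1})^+b$. For $n<n'$ we have $\dF(ba^nb,ba^{n'}b)=n'-n+2$, so $X$ is a regular $k$-independent bifix code. Given $p\ge1$, let $n$ be the least multiple of $k-1$ with $n\ge p$. Then $\dF(a^p,ba^nb)=n-p+2\le k$. Hence no $k$-independent set containing $X$ contains a power of $a$. By Claim~\ref{powers}, $X$ has no $k$-completion.
\end{example}

\begin{example}
For $k\ge2$, no $k$-completion is finite. Indeed, a finite complete prefix code contains two longest words that differ only in their last letter.
\end{example}

In Example~\ref{counter}, $L_X$ is unbounded on $X$. We show in this section that a regular completion exists whenever this does not happen.

\subsection{Lifting a code from the alphabet of colors}\label{lifting}

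Fix $k\ge1$ and a regular $k$-independent bifix code $K$, and write $L=L_K$. Assume that $L\le m$ on $K$, where $m\ge1$, and fix $d>m+k$. Let $N$ be the set of words $y$ with $L(y)=d$ all of whose proper factors have indicator less than $d$. This set is regular. The code $K\cup N$ is the classical completion with kernel $K$, see \cite[Chap.~6]{BPR}.

No word of $N$ is a proper factor of another. So the occurrences of $N$ in a word are linearly ordered, with both endpoints strictly increasing. For $y\in N$, let $\mathrm{p}(y)$ be the shortest nonempty prefix of $y$ such that $\mathrm{p}(y)^{-1}y$ has no prefix in $K$.

\begin{lem}\label{layer}
The following properties hold for every word $w$.

{\rm (i)} $|w|_N=\max(0,L(w)-d+1)$.

{\rm (ii)} If $L(w)\ge d$, then $w$ has a prefix in $N$ if and only if it has no prefix in $K$. The same holds for suffixes.

{\rm (iii)} If $[s,e)$ and $[s',e')$ are consecutive occurrences of $N$ in $w$, then $w[s,s')=\mathrm{p}(w[s,e))$.
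\end{lem}
\begin{proof}
(i) We use induction on $|w|$. The case $|w|\le1$ is clear, since $d\ge3$. For $w=afb$ with $a,b\in A$, and with brackets denoting truth values, we have
\begin{align*}
|w|_N&=|af|_N+|fb|_N-|f|_N+[w\in N],\\
L(w)&=L(af)+L(fb)-L(f)-[w\in K].
\end{align*}
Suppose $L(f)\ge d-1$. Then $w\notin K$. Also $w\notin N$, since $L(af),L(fb)\le d-1$ would give $L(w)\le d-1$. The formula then follows by induction. Suppose $L(f)\le d-2$. Then every proper factor of $w$ has indicator less than $d$, and $L(w)\le d$ with equality exactly when $w\in N$. The formula again follows.

(ii) Write $w=aw'$. By (i), $|w|_N-|w'|_N=L(w)-L(w')$. The left side is $1$ exactly when $w$ has a prefix in $N$. The right side is $1$ exactly when $w$ has no prefix in $K$.

(iii) Let $t=s+|\mathrm{p}(w[s,e))|$. Each position strictly between $s$ and $t$ begins an occurrence of $K$. By (ii) it begins no occurrence of $N$, so $t\le s'$. The word $w[t,e)$ has no prefix in $K$. Its indicator is $d-1>m$, so it is not a prefix of a word of $K$ either. Hence $w[t,e')$ has no prefix in $K$. Its indicator is at least $d$, so by (ii) it has a prefix in $N$. Thus $t=s'$.
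\end{proof}

Let $h$ be given by Lemma~\ref{separate}. A \emph{coloring} is a map $\kappa$ from $N$ to a finite alphabet $C$, with regular fibers, such that $\kappa(y)$ determines $h(y)$ and $h(\mathrm{p}(y))$. The \emph{trace} $\widehat w\in C^*$ of a word $w$ lists the colors of the occurrences of $N$ in $w$, from left to right.

\begin{lem}\label{lift}
Let $T\subseteq C^+$ be a regular $k$-independent bifix code such that $L_T$ is bounded on the set of traces. Let $T'=\{x\in NA^*\cap A^*N:\widehat x\in T\}$. Then $Z=K\cup T'$ is a regular $k$-completion of $K$.
\end{lem}
\begin{proof}
A word of $T'$ has indicator at least $d$, so it is not a factor of a word of $K$. By Lemma~\ref{layer}(ii) it has no prefix and no suffix in $K$. If $x,x'\in T'$ and $x$ is a proper prefix or suffix of $x'$, the same holds for their traces, which is impossible. So $Z$ is a bifix code. It is regular, since an occurrence of $N$ is identified by its first position.

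The occurrences of $T'$ in $w$ correspond bijectively to those of $T$ in $\widehat w$. By Lemma~\ref{layer}(i),
\[
L_Z(w)=L(w)-|\widehat w|_T\le d-1+|\widehat w|-|\widehat w|_T=d-2+L_T(\widehat w).
\]
By Theorem~\ref{classic}, $Z$ is complete.

By \eqref{lip}, a word of $K$ and a word of $T'$ are at distance at least $d-m>k$. Now let $x=ufv$ and $x'=u'fv'$ be in $T'$, with $|uvu'v'|\le k$. An occurrence of $N$ in $x$ that does not lie in $f$ begins in $u$ or ends in $v$. So $\widehat x$ is obtained from $\widehat f$ by adding at most $|uv|$ letters at the ends, and likewise for $\widehat{x'}$. Thus $\dF(\widehat x,\widehat{x'})\le k$, whence $\widehat x=\widehat{x'}$.

If $y_1,\dots,y_n$ are the successive words of $N$ occurring in $x$, then Lemma~\ref{layer}(iii) gives $x=\mathrm{p}(y_1)\cdots\mathrm{p}(y_{n-1})y_n$. Hence $\widehat x$ determines $h(x)$. We obtain $h(x)=h(x')$, and so $x=x'$.
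\end{proof}

\subsection{A code for words without close repetitions}

A word is \emph{$M$-rainbow} if no letter occurs in it at two positions less than $M$ apart.

\begin{lem}\label{rainbow}
For every $k\ge1$ there is an integer $M>2k$ with the following property. Over every finite alphabet $C$, some regular $k$-independent bifix code $T$ has an indicator that is bounded on the $M$-rainbow words.
\end{lem}
\begin{proof}
-- \emph{Choice of $M$.} Identify $\mathbb Z/n\mathbb Z$ with $[0,n-1]$, and let $\|i\|$ be the cyclic distance from $i$ to $0$. For large $n$ there is a permutation $\sigma_n$ of $\mathbb Z/n\mathbb Z$ such that
\begin{align}
\|i\|\le k\ &\Longrightarrow\ \|\sigma_n(i)\|>k,\label{sa}\\
0<\|i-j\|\le k\ &\Longrightarrow\ \|\sigma_n(i)-\sigma_n(j)\|>k.\label{sb}
\end{align}
Indeed, by Bertrand's postulate there are two primes in $(\sqrt n,4\lceil\sqrt n\rceil]$, and one of them, say $\lambda$, does not divide $n$. For large $n$ we have $\lambda>k$ and $(\lambda+1)k<\lfloor n/2\rfloor$. Then $\sigma_n(i)=\lambda i+\lfloor n/2\rfloor$ is suitable. Choose $M>2k$ such that $\sigma_n$ exists for all $n\ge M$.

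If $|C|<M$, there are finitely many rainbow words and we take $T=\emptyset$. Otherwise every finite rainbow word extends to a bi-infinite one.

\smallskip
-- \emph{Types.} In a bi-infinite rainbow word we mark positions as follows. Treat the letters of $C$ in a fixed order. At each stage, mark the occurrences of the current letter that are at distance at least $M$ from all earlier marks. Any two marks are then at least $M$ apart, and every position is at distance less than $M$ from a mark. So the marks cut the word into \emph{blocks} with lengths in $[M,2M-1]$, each beginning at a mark.

A position has \emph{type} $(n,i)$ if it lies at offset $i\in[0,n-1]$ in a block of length $n$. Whether a position is marked depends only on the letters within distance $|C|M$. Hence its type depends only on the letters within distance $r=(|C|+2)M$. In a finite rainbow word, every position with at least $r$ letters on each side thus has a well-defined type.

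\smallskip
-- \emph{The code.} Put $R=r+k+2M$. For $\pi=(n,i)$, put $\pi^*=(n,\sigma_n(i))$. Let $Y_\pi$ be the set of rainbow words of length $2R+1+\sigma_n(i)-i$ in which position $R$ has type $\pi$. In such a word, the position followed by exactly $R$ letters has type $\pi^*$. Both positions have at least $r+k$ letters on each side. Two occurrences of $Y_\pi$ in a rainbow word have the same length and begin at least $M$ apart.

Identify $C$ with a cyclic group and put $G=C^k\times C^k$. For $y\in Y_\pi$, let $g(y)\in G$ be the pair formed by its prefix and its suffix of length $k$. Let $T_\pi$ be the set of rainbow words $x$ that begin and end with a word of $Y_\pi$ and satisfy the following condition. If $y_1,\dots,y_j$ are the successive words of $Y_\pi$ occurring in $x$, then
\[
g(y_1)+\dots+g(y_j)=0,
\]
and no shorter nonempty initial sum vanishes. Then no shorter nonempty final sum vanishes either, so $T_\pi$ is bifix. Let $T$ be the union of the sets $T_\pi$. The first $R+r+1$ letters of a word of $T_\pi$ determine $\pi$. Its last $R+r+1$ letters determine $\pi^*$, hence $\pi$. So $T$ is a regular bifix code.

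\smallskip
-- \emph{The indicator.} In a rainbow word $w$, every position $s\le|w|-2R-2M$ begins an occurrence of some $Y_\pi$. Fix $\pi$ and consider the partial sums of $g$ along the occurrences of $Y_\pi$ in $w$. An occurrence begins a word of $T_\pi$ unless the partial sum preceding it never recurs. There are at most $|G|$ such exceptions for each type. So $L_T$ is bounded on rainbow words.

\smallskip
-- \emph{Independence.} Let $x=ufv\in T_\pi$ and $x'=u'fv'\in T_{\pi'}$, with $|uvu'v'|\le k$, $\pi=(n,i)$ and $\pi'=(n',i')$. The rainbow word $f$ has positions of types $\pi$ and $\pi'$ at distance $\bigl||u|-|u'|\bigr|\le k$. It also has positions of types $\pi^*$ and $\pi'^*$ at distance $\bigl||v|-|v'|\bigr|\le k$.

If $n\ne n'$, then in each of these two pairs the positions lie in different blocks. This gives $\|i\|\le k$ and $\|\sigma_n(i)\|\le k$, contrary to \eqref{sa}. So $n=n'$. In each pair, the positions now lie in one block or in adjacent blocks of length $n$. The two distances are therefore $\|i-i'\|$ and $\|\sigma_n(i)-\sigma_n(i')\|$. By \eqref{sb}, $i=i'$ and both distances are zero.

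Thus $\pi=\pi'$, and $x,x'$ have the same length and agree outside their first $k$ and last $k$ positions. Membership of a rainbow word in $Y_\pi$ does not depend on its first $k$ and last $k$ letters. So $Y_\pi$ occurs at the same places in $x$ and $x'$. The first components of $g$ agree in $x$ and $x'$ for all occurrences after the first. Since both sums vanish, they also agree for the first. Hence $x$ and $x'$ have the same prefix of length $k$. The second components give the same conclusion for the suffixes, and so $x=x'$.
\end{proof}

\subsection{The embedding theorem}

\begin{proposit}\label{exists}
For every $k\ge1$, there is a regular complete $k$-independent bifix code over every finite alphabet.
\end{proposit}
\begin{proof}
Take $M$ from Lemma~\ref{rainbow} and put $n_0=3\cdot M!$. Let $z_1,\dots,z_J$ be the words of length $n_0$ that have a period less than $M$. The set $K=\{z_j^{\,j}:1\le j\le J\}$ is a bifix code. It is $k$-independent, because its lengths differ by at least $n_0$.

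Apply Section~\ref{lifting} with $m=Jn_0+1$. The words of $N$ have length at least $Jn_0$. Let $\kappa(y)$ consist of $h(y)$, $h(\mathrm{p}(y))$ and the prefix of $y$ of length $Jn_0$. By Lemmas~\ref{lift} and~\ref{rainbow}, it suffices to prove that all traces are $M$-rainbow.

Suppose that in some word $w$ two occurrences of $N$ have the same color, begin at $s<s'$, and have ranks differing by less than $M$. Call a position \emph{free} if it begins no occurrence of $K$. By Lemma~\ref{layer}(ii), the free positions in $[s,s')$ are exactly those that begin an occurrence of $N$. Their number is therefore between $1$ and $M-1$. Moreover, $w[s,s'+Jn_0)$ has period $s'-s$. So the bi-infinite repetition $\omega$ of $w[s,s')$ has between $1$ and $M-1$ free positions in every interval of length $s'-s$.

If $\omega$ had a period less than $M$, no position would be free. So it has none, and in particular $s'-s\ge M$. We reach a contradiction by finding $M$ consecutive free positions in $\omega$.

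Call a position of $\omega$ \emph{smooth} if the factor of length $n_0$ beginning there is some $z_j$. Positions that are not smooth are free. If two smooth positions are at distance at most $M$, their factors overlap in at least $2M$ letters. By the theorem of Fine and Wilf, these factors and their union then have the same least period. Consequently not all positions are smooth. If none is, we are done. Otherwise there is a smooth position $t$ such that $t+1$ is not smooth. By the same observation, none of $t+1,\dots,t+M$ is smooth.
\end{proof}

\begin{theorem}\label{embed}
Let $k\ge1$, and let $K$ be a regular $k$-independent bifix code such that $L_K$ is bounded on $K$. Then $K$ has a regular $k$-completion. In particular, this holds for every finite $k$-independent bifix code.
\end{theorem}
\begin{proof}
Use the coloring $\kappa(y)=(h(y),h(\mathrm{p}(y)))$. Let $T$ be the code given by Proposition~\ref{exists} over the alphabet of colors. Its indicator is bounded by Theorem~\ref{classic}, so Lemma~\ref{lift} applies.
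\end{proof}

\section{Undecidability with respect to ${\cal F}_k$}\label{undec}

In this section $k\ge2$ is fixed and $A$ contains three distinct letters $a,b,c$. We put $B=\{a,b\}$.

\subsection{Excluding words from every completion}

\begin{lem}\label{exclude}
Let $E\subseteq B^*$ consist of words of length at least $k$. Let $i:E\to[1,k-1]$ be a map with regular fibers such that, for all distinct $f,f'\in E$,
\begin{equation}\label{tags}
\dS(f,f')>k-i(f)-i(f')\quad\text{and}\quad \dP(f,f')>i(f)+i(f')-k .
\end{equation}
Let $x_0\in B^+\setminus E$ and $X=\{x_0\}\cup\{c^{i(f)}fc^{k-i(f)}:f\in E\}$. Then:

{\rm (i)} $X$ is a regular $k$-independent bifix code.

{\rm (ii)} Every $k$-completion of $X$ is disjoint from $E$.

{\rm (iii)} Suppose that $x_0$ belongs to a regular complete $k$-independent bifix code $Y$ over $B$ with $Y\cap E=\emptyset$. Then $X$ has a regular $k$-completion.
\end{lem}
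\begin{proof}
Put $X'=X\setminus\{x_0\}$, which is clearly a regular bifix code. Let $x,x'\in X'$ come from distinct words $f,f'\in E$. Fix occurrences in $x$ and $x'$ of a common factor $g$, and count the letters outside them.

If $g\in c^*\cup B^*$, there are at least $2k$. We cannot have $g\in c^+B^+c^+$, since $f\ne f'$. If $g\in c^+B^+$, there are at least $2k-i(f)-i(f')+\dP(f,f')$. If $g\in B^+c^+$, there are at least $i(f)+i(f')+\dS(f,f')$. By \eqref{tags}, the count exceeds $k$ in every case. So $X'$ is $k$-independent.

For $y\in B^+$ and $f\in E$ we have
\[
\dF\bigl(y,\,c^{i(f)}fc^{k-i(f)}\bigr)=k+\dF(y,f).
\]
This exceeds $k$ exactly when $y\ne f$. Moreover, the words of $X'$ begin and end with $c$. This proves (i) and (ii). It also shows that, in (iii), $K=Y\cup X'$ is a regular $k$-independent bifix code. If $Y$ has degree $\delta$, then $L_K\le\delta+k$ on $K$. We conclude by Theorem~\ref{embed}.
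\end{proof}

\subsection{Cyclic machines}

A \emph{cyclic machine} consists of a finite set $Q$ with two distinguished states $q_0,q_1$, a finite alphabet $\Gamma$ containing a letter $0$, and a partial map from $(Q\setminus\{q_1\})\times\Gamma$ to $Q\times\Gamma$. A \emph{configuration} is a pair $(q,f)\in Q\times\Gamma^+$, and its \emph{length} is $|f|$. The moves are
\[
(q,\gamma f)\to(q',f\gamma')\ \text{ if }(q,\gamma)\mapsto(q',\gamma'),
\qquad\text{and}\qquad
(q_1,0^n)\to(q_0,0^{n+1}).
\]
A configuration is \emph{reachable} if it occurs in the run starting at $\xi_0=(q_0,0)$. The machine is \emph{bounded} if finitely many configurations are reachable. Note that if some configuration of length $n$ is reachable, then so is $(q_0,0^j)$ for every $j\in[1,n]$.

\begin{lem}\label{machine}
From a two-counter machine ${\cal M}$ one can compute a cyclic machine that is bounded if and only if ${\cal M}$ halts when started with empty counters.
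\end{lem}
\begin{proof}
Add to ${\cal M}$ a third counter, incremented after every original instruction. Let the letters of $\Gamma$ be vectors of four bits, $0$ being the null vector. From $(q_0,0^n)$, the cyclic machine sets the first bit of one cell, so that it can recognize each full turn of its tape. The value of a counter is the number of cells in which the corresponding bit is set.

One turn simulates one instruction. An increment sets the first clear bit, and a decrement with zero test looks for the first set bit and clears it. If ${\cal M}$ halts, the cyclic machine stops. If an increment finds no clear bit, the machine writes $0$ in all cells, the marked one last, and enters $q_1$. Thus $(q_0,0^n)$ leads to $(q_1,0^n)$ for every $n$ if ${\cal M}$ does not halt, and for only finitely many $n$ if it does.
\end{proof}

The halting problem in this lemma is $\Sigma^0_1$-complete \cite{Mi}.

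\subsection{The code attached to a machine}

Fix a cyclic machine. With each pair in $Q\times\mathbb Z/2\mathbb Z$ associate two new letters, a left one and a right one. For a configuration $\xi=(q,f)$, put $f_\xi=f$, and let $\ell_\xi$ and $r_\xi$ be the left and right letters of $(q,|f|\bmod2)$. If $\xi\to\xi'$, let $\gamma_\xi$ be the letter appended by this move. Then $f_\xi\gamma_\xi$ is either $f_{\xi'}$, or $f_{\xi'}$ preceded by one letter.

Let $\Sigma$ consist of $\Gamma$, the left and right letters, and one more letter $\flat$. We consider the following \emph{rules}, each made of a premise and a conclusion in $\Sigma^+$:
\[
\begin{array}{lll}
{\rm (R1)}&\ell_\xi f_\xi\ \Rightarrow\ \ell_\xi f_\xi\gamma_\xi r_{\xi'}&\text{for each move }\xi\to\xi';\\[2pt]
{\rm (R2)}&\ell_\xi f_\xi\ \Rightarrow\ \ell_\xi f_\xi\flat&\text{for each }\xi=(q_0,0^n);\\[2pt]
{\rm (L1)}&f_\xi r_\xi\ \Rightarrow\ \ell_\xi f_\xi r_\xi&\text{for each configuration }\xi;\\[2pt]
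{\rm (L2)}&0^n\flat\ \Rightarrow\ \flat0^n\flat&\text{for each }n\ge1.
\end{array}
\]
The first two are \emph{right rules} and the last two are \emph{left rules}.

Write $\Sigma\setminus\{0,\flat\}=\{e_1,\dots,e_J\}$, and put $H=k+4$ and $D=2H+J$. Define a morphism $\phi:\Sigma^*\to B^*$ by
\[
\phi(0)=a^D,\qquad \phi(\flat)=b,\qquad \phi(e_j)=a^{D-H-j}\,b^j\,a^H .
\]
The images of the letters are distinct and form a bifix code. Hence $\phi$ maps bifix codes to bifix codes.

\begin{fait}\label{far}
Distinct words of $(\Sigma\setminus\{\flat\})^*$ have images at factor distance greater than $k+4$.
\end{fait}
\begin{proof}
Suppose that two images are $ufv$ and $u'fv'$, with $|uvu'v'|\le H$. Their lengths are multiples of $D$, hence equal. The words $u,v,u',v'$ lie in $a^*$. If $f\in a^*$, the images are equal. Otherwise $|u|=|u'|$, because all runs of $b$ end at positions that are congruent modulo $D$. The images are again equal.
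\end{proof}

A right rule $x\Rightarrow y$ \emph{excludes} the words of $B^+$ that have $\phi(x)$ as a proper prefix, are prefix-comparable with $\phi(y)$, and differ from $\phi(y)$. For left rules we use suffixes instead. Let $E_{\rm R}$ and $E_{\rm L}$ be the sets of words excluded by the right and by the left rules. Put
\[
E_0=\{a^p: p>H,\ D\nmid p\},\qquad E=E_{\rm R}\cup E_{\rm L}\cup E_0 .
\]
These sets are regular. Define $i(f)=1$ on $E_{\rm R}$, $i(f)=k-1$ on $E_{\rm L}\setminus E_{\rm R}$, and $i(a^p)=\lfloor(k+(p\bmod2))/2\rfloor$ on $E_0$. Finally, put $x_0=\phi(\ell_{\xi_0}0\,r_{\xi_0})$.

\begin{lem}\label{hyp}
The data $E$, $i$, $x_0$ satisfy the hypotheses of Lemma~\ref{exclude}.
\end{lem}
\begin{proof}
All words of $E$ are longer than $k$. The conclusions of the rules lie in the bifix code $(\Sigma\setminus\Gamma)\Gamma^+(\Sigma\setminus\Gamma)$, so no rule excludes the image of a conclusion. Since $x_0$ is such an image and contains $b$, we have $x_0\notin E$. We check \eqref{tags}, which is trivial when $i(f)+i(f')=k$.

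\smallskip
-- \emph{Two words of $E_{\rm R}$.} It suffices to prove $\dS(f,f')>k$. Each of the two words begins with some $\phi(e_j)$. Suppose $f=ug$ and $f'=u'g$ with $|uu'|\le k$. Then $u,u'\in a^*$. The first run of $b$ ends at the same position in $f$ and $f'$, so $u=u'$ and $f=f'$.

\smallskip
-- \emph{Two words of $E_{\rm L}\setminus E_{\rm R}$.} It suffices to prove $\dP(f,f')>k$. Each of the two words ends with $ba^H$ or with some $ba^{Dn}b$, $n\ge1$. Suppose $f=gv$ and $f'=gv'$ with $|vv'|\le k$.

If one of them, say $f$, ends with $ba^H$, then $g$ ends with $ba^j$ for some $j\in[1,H]$. Since $H+k<D$, the word $f'$ cannot end with $ba^{Dn}b$. So it ends with $ba^H$, and $v=v'$.

Otherwise $v,v'\in\{\varepsilon\}\cup a^*b$. If one is empty, then $g$ ends with $b$, so the other is empty too, as $k<D$. If neither is empty, then $|v|\equiv|v'|\pmod D$. In both cases $v=v'$.

\smallskip
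-- \emph{Two words of $E_0$.} We have $|i(f)+i(f')-k|\le1$. Equality requires exponents of the same parity, and then both distances are at least $2$.

\smallskip
-- \emph{One word $f\in E_{\rm R}\cup E_{\rm L}$ and one word $f'\in E_0$.} The word $f$ has a letter $b$ preceded by at least $k$ letters, and a letter $b$ followed by at least $k$ letters. So both distances exceed $k$.
\end{proof}

Let $X$ be the regular $k$-independent bifix code given by Lemma~\ref{exclude}. It is computable from the machine.

\begin{proposit}\label{only-if}
If $X$ has a $k$-completion $Z$, then the machine is bounded. More precisely, if $a^p\in Z$, every reachable configuration has length less than $p$.
\end{proposit}
\begin{proof}
By Lemma~\ref{exclude}, $Z\cap E=\emptyset$. Let $x\Rightarrow y$ be a right rule such that $\phi(x)$ has no prefix in $Z$. By Claim~\ref{powers}, some word of $Z\cap B^+$ is prefix-comparable with $\phi(y)$. It is not a prefix of $\phi(x)$ and it is not excluded, so it equals $\phi(y)$. As $Z$ is bifix, we obtain the following principle:

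\begin{quote}
If $\phi(x)$ is a proper prefix of a word of $Z$, then $\phi(y)\in Z$ for every right rule $x\Rightarrow y$. The same holds for suffixes and left rules.
\end{quote}

We show by induction that $\phi(\ell_\xi f_\xi r_\xi)\in Z$ for every reachable $\xi$. For $\xi_0$, this word is $x_0$. If it holds for $\xi$, and $\xi\to\xi'$, then (R1) gives $\phi(\ell_\xi f_\xi\gamma_\xi r_{\xi'})\in Z$. This word has $\phi(f_{\xi'}r_{\xi'})$ as a proper suffix, so (L1) gives the assertion for $\xi'$.

Let $\xi=(q_0,0^n)$ be reachable. Then (R2) gives $\phi(\ell_\xi0^n\flat)\in Z$, and (L2) gives $ba^{Dn}b\in Z$. Since $Z$ is $k$-independent and $k\ge2$, we get $a^{Dn}\notin Z$.

By Claim~\ref{powers}, some $a^p$ belongs to $Z$. We have $p>H$, because $x_0$ ends with $a^H$. Since $a^p\notin E_0$, the integer $D$ divides $p$. So $(q_0,0^{p/D})$ is not reachable, and all reachable configurations have length less than $p/D$.
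\end{proof}

\begin{proposit}\label{if}
If the machine is bounded, then $X$ has a regular $k$-completion.
\end{proposit}
\begin{proof}
Let $n$ be the greatest length of a reachable configuration. Let ${\cal T}$ be the set of configurations that are reachable or have length less than $n$. This set is closed under moves. Indeed, the only move that raises the length to $n$ leads to $(q_0,0^n)$, which is reachable. Moreover, every configuration shorter than a member of ${\cal T}$ belongs to ${\cal T}$.

Let $K\subseteq\Sigma^+$ consist of the following words:

\smallskip
(1) the conclusions of (R1), (R2) and (L1) for $\xi\in{\cal T}$, and the words $\flat0^j\flat$ for $1\le j\le n$;

(2) the words of $\{\ell_\eta f_\eta:\eta\notin{\cal T}\}$ that are minimal for the prefix order, and the words of $\{f_\eta r_\eta:\eta\notin{\cal T}\}$ that are minimal for the suffix order;

(3) the two words $0^{n+1}\flat$ and $0^{n+3}$.

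\smallskip\noindent
By minimality, the words in (2) have at most $n+2$ letters from $\Gamma$. Hence $K$ is finite, and $0^{n+3}$ is not a factor of any other word of $K$. All words of $K$ have length at least $2$, and letters outside $\Gamma$ occur only in first or last position.

\smallskip
-- \emph{$K$ is a prefix code.} Suppose that $x\in K$ is a proper prefix of $x'\in K$. Then $x$ ends in $\Gamma$, so $x=\ell_\eta f_\eta$ with $\eta\notin{\cal T}$. By minimality, $x'$ is of kind (1), attached to some $\xi\in{\cal T}$ with $\ell_\xi=\ell_\eta$. Thus $\xi$ and $\eta$ have the same state, and their lengths have the same parity. The $\Gamma$-part of $x'$ is $f_\xi$ or $f_\xi\gamma_\xi$. By parity, $f_\eta$ is a prefix of $f_\xi$. So $\eta=\xi$ or $\eta$ is shorter than $\xi$. In both cases $\eta\in{\cal T}$, a contradiction.

\smallskip
-- \emph{$K$ is a suffix code.} Suppose that $x\in K$ is a proper suffix of $x'\in K$. Then $x$ begins in $\Gamma$. It is not $0^{n+1}\flat$, because the other words ending with $\flat$ have at most $n$ letters from $\Gamma$. So $x=f_\eta r_\eta$ with $\eta\notin{\cal T}$, and $x'$ is of kind (1). Since ${\cal T}$ is closed under moves, there is $\xi\in{\cal T}$ with $r_\xi=r_\eta$ such that the $\Gamma$-part of $x'$ is $f_\xi$, possibly preceded by one letter. By parity, $f_\eta$ is a suffix of $f_\xi$. Again $\eta\in{\cal T}$, a contradiction.

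\smallskip
-- \emph{$\phi(K)$ is $k$-independent.} Erasing $\flat$ is injective on $K$. Indeed, the words containing $\flat$ become words $\ell_\xi f_\xi$ with $\xi\in{\cal T}$, or words $0^j$ with $j\le n+1$. These are pairwise distinct and lie outside $K$. The erasure moves the image under $\phi$ of each word by a factor distance of at most $2$. We conclude by Claim~\ref{far} and the triangle inequality.

\smallskip
So $\phi(K)$ is a finite $k$-independent bifix code over $B$, and it contains $x_0$. By Theorem~\ref{embed}, it has a regular $k$-completion $Y$ over $B$.

For each right rule $x\Rightarrow y$, the set $K$ contains $y$ or a prefix of $x$. As $Y$ is a prefix code, it contains no word excluded by this rule. The same argument applies to left rules. Finally, $Y\cap E_0=\emptyset$ because $a^{D(n+3)}\in Y$. Thus $Y\cap E=\emptyset$, and Lemma~\ref{exclude}(iii) applies.
\end{proof}

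\subsection{The undecidability result}

\begin{theorem}\label{undecidable}
Fix $k\ge2$ and an alphabet $A$ with $|A|\ge3$. Consider regular $k$-independent bifix codes $X\subseteq A^+$, given by finite automata.

{\rm (i)} The problem of whether $X$ has a regular $k$-completion is $\Sigma^0_1$-complete.

{\rm (ii)} It is undecidable whether $X$ has a $k$-completion.

{\rm (iii)} Among the codes $X$ that have a regular $k$-completion, no computable function of the size of the input automaton bounds the least degree of a $k$-completion. Nor does any such function bound the least number of states of an automaton accepting a $k$-completion.
\end{theorem}
\begin{proof}
For the code attached to a cyclic machine, Propositions~\ref{only-if} and~\ref{if} show that three conditions are equivalent: the machine is bounded, $X$ has a $k$-completion, and $X$ has a regular $k$-completion. With Lemma~\ref{machine}, this gives (ii) and the hardness in (i).

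For membership in $\Sigma^0_1$, enumerate all automata. One can decide whether a regular set contains $X$ and is a bifix code. One can also decide whether a regular code is $k$-independent and whether it is complete \cite[Sect.~5]{N23}.

For (iii), let $Z$ be a $k$-completion of the code attached to a machine, and let $a^p\in Z$. The degree of $Z$ is at least $p$ by Claim~\ref{powers}. An automaton accepting $Z$ has more than $p$ states, since otherwise it would accept infinitely many powers of $a$. By Proposition~\ref{only-if}, both quantities exceed the length of every reachable configuration. Given a computable bound on either one, we could decide boundedness: run the machine until it stops, repeats a configuration, or exceeds the bound. This contradicts Lemma~\ref{machine}.
\end{proof}

The theorem of the introduction follows from Theorem~\ref{embed}, Example~\ref{counter}, Theorem~\ref{undecidable} and Proposition~\ref{prefix-thm}.

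\section{Concluding remarks}\label{concl}

Each code $X$ of Section~\ref{undec} lies in a regular complete $k$-independent code, by \cite{N23}, and in a regular complete bifix code, by \cite{ZS}. Only the conjunction of the two requirements is undecidable. We leave three questions open.

\smallskip
-- Over two letters, completions can fail to exist (Example~\ref{counter}), but our reduction needs a third letter to exclude words. Is the problem undecidable over a binary alphabet?

-- For the codes attached to machines, thin completions and regular completions exist in the same cases. Is there a regular code that has a $k$-completion but no regular one?

-- We have made no attempt to optimize the construction of Section~\ref{positive}. What is the least degree of a thin complete $k$-independent bifix code, as a function of $k$ and $|A|$?

\begin{thebibliography}{99}

\bibitem{BPR} J.~Berstel, D.~Perrin, and C.~Reutenauer. \emph{Codes and Automata}. Cambridge University Press, 2010.

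\bibitem{Bu} J.~R. B\"uchi. Weak second-order arithmetic and finite automata. \emph{Z. Math. Logik Grundlagen Math.}, 6:66--92, 1960.

\bibitem{ER} A.~Ehrenfeucht and G.~Rozenberg. Each regular code is included in a maximal regular code. \emph{RAIRO Inform. Th\'eor. Appl.}, 20:89--96, 1986.

\bibitem{H49} M.~Hall, Jr. Coset representations in free groups. \emph{Trans. Amer. Math. Soc.}, 67:421--432, 1949.

\bibitem{KKK} L.~Kari, S.~Konstantinidis, and S.~Kopecki. On the maximality of languages with combined types of code properties. \emph{Theoret. Comput. Sci.}, 550:79--89, 2014.

\bibitem{KM} S.~Konstantinidis and M.~Mastnak. Embedding rationally independent languages into maximal ones. \emph{J. Autom. Lang. Comb.}, 21:311--338, 2016.

\bibitem{Kr} W.~Krieger. On the subsystems of topological Markov chains. \emph{Ergodic Theory Dynam. Systems}, 2:195--202, 1982.

\bibitem{Lo} M.~Lothaire. \emph{Combinatorics on Words}. Addison-Wesley, 1983.

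\bibitem{M03} R.~Mayr. Undecidable problems in unreliable computations. \emph{Theoret. Comput. Sci.}, 297:337--354, 2003.

\bibitem{Mi} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{N23} J.~N\'eraud. Topologies for error-detecting variable-length codes. arXiv:2309.01997, 2023.

\bibitem{P84} D.~Perrin. Completing biprefix codes. \emph{Theoret. Comput. Sci.}, 28:329--336, 1984.

\bibitem{ZS} L.~Zhang and Z.~Shen. Completion of recognizable bifix codes. \emph{Theoret. Comput. Sci.}, 145:345--355, 1995.

\end{thebibliography}
\end{document}
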